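# Unrealistic Expectations with Many Fundamentals: Equilibrium at Almost Every Horizon in Concave Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

I study a Bayesian agent who learns about finitely many fundamentals from the outcomes of his own actions, using a misspecified model. In his model, the outcome and his expected payoff depend on the fundamentals through the same linear index. Actions and fundamentals lie in compact convex sets, the perceived payoff is strongly concave in the action, the expected log-likelihood is strongly concave in the index, and Lipschitz and moment conditions hold. In any dimension, and for any full-support prior and discount factor, the following is almost surely true: at all horizons outside a set of logarithmic density zero, the agent has spent nearly all of his past near a single pure Berk-Nash equilibrium. Neither complementarities, nor identification, nor uniqueness of equilibrium is needed. The reason is that the agent's average surprise can change sign only rarely. If output is linear in the fundamentals and every belief leads to disappointment, action frequencies converge almost surely to the max-min action. Whether ever rarer departures from equilibrium can recur for a Bayesian in the general case remains open.

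## 1 Introduction

A person who overrates himself must find something else to blame for his results. Heidhues, Kőszegi and Strack (2018), henceforth HKS, show where this leads when there is one thing to blame. The agent becomes too pessimistic about an external fundamental, adapts his action, does worse, and becomes more pessimistic still. They prove that the process ends at a stable belief, under which he gets the output he expects. This justifies studying his behavior through Berk-Nash equilibrium (Esponda and Pouzo, 2016).

Most people have more than one thing to blame. A manager who divides work among ten subordinates and sees only total output can attribute a shortfall to any of them, and each attribution suggests a different reorganization. Existing convergence arguments do not reach this case, because they order beliefs along a line. Moreover, misspecified learning can cycle forever (Esponda, Pouzo and Yamamoto, 2021), in which case equilibrium need not describe even average behavior.

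In this paper, I show that a different feature of the HKS model disciplines learning in every dimension: the agent learns from the very quantity that he maximizes. His average surprise is then a single number, and his beliefs move at a speed proportional to it. Disappointment can therefore fade, but it cannot easily turn into pleasant surprise. While it lasts, his expectations fall, whichever fundamentals he blames. Since expectations are bounded, he must slow down.

Section 2 presents the model. Actions and fundamentals are vectors in compact convex sets, and the fundamentals enter through an action-dependent linear index. I assume strong concavity of the perceived payoff and of the expected log-likelihood, together with regularity conditions. Subject to these, the truth is unrestricted, so overconfidence is only one of the errors allowed.

Section 3 explains the mechanism. On long time scales, learning consists of at most $d+1$ phases, where $d$ is the number of fundamentals. In each phase the surprise keeps its sign and expectations are monotone (Proposition 2). With linear output, this extends the HKS bound on the loss from underconfidence to any dimension, for a myopic agent with a tight, correctly centered prior and over horizons proportional to its precision (Proposition 3).

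Section 4 contains the main result. Divide time into epochs, each twice as long as the last. Fix a tolerance and any number of consecutive epochs. Eventually, the number of those epochs in which the agent's history is away from equilibrium is bounded by a constant that does not depend on how many epochs we look at (Theorem 1). Hence pure Berk-Nash equilibrium describes behavior at all horizons outside a set of logarithmic density zero. With linear output and no self-confirming belief, I also obtain almost sure convergence of action frequencies. A perpetually disappointed agent ends at the max-min action, and a perpetually pleased agent settles if the set of fundamentals is a polytope (Theorem 2).

Theorem 1 falls short of almost sure convergence, and it does not contain the one-dimensional theorem of HKS. Section 5 shows that convergence cannot be deduced from the two properties of learning that my proof uses. It also shows that the theorem fails if the agent sees more than the payoff-relevant outcome. Section 6 discusses related work, Section 7 concludes, and all proofs are in the Appendix.

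## 2 Learning Environment

### 2.1 Setup

In each period $t=1,2,\dots$, the agent chooses an action $e_t$ from a compact convex set $E\subset\mathbb R^n$ and observes an outcome $q_t$. Given the past, the true distribution of $q_t$ depends only on $e_t$. I write $\mathbb E[\,\cdot\mid e]$ for the true expectation.

The agent believes that outcomes are governed by fundamentals $\phi$ in a compact convex set $\Theta\subset\mathbb R^d$. Under $\phi$ and $e$, he thinks that the outcome has a positive density $f(q\mid e,x)$ with respect to a fixed measure, where
$$x=\phi\cdot z(e)$$
is the *index*. The vector $z(e)\in\mathbb R^d$ gives the exposure of action $e$ to each fundamental. Let $X$ be a compact interval containing all possible indices. His payoff is a known function of $(e,q)$, with perceived expectation
$$Q(e,\phi)=u(e,\phi\cdot z(e)).$$
For a belief $\mu$ on $\Theta$, let $Q(e,\mu)=\int Q(e,\phi)\,\mu(d\phi)$.

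His prior $\mu_1$ has full support on $\Theta$, and $\mu_t$ is his posterior at the start of period $t$. He has discount factor $\delta\in[0,1)$ and follows a strategy that he regards as optimal after every history.

**Assumption 1 (Payoffs).**

(i) The function $z$ is Lipschitz, $u$ is continuous, and $u_x$ is Lipschitz on $E\times X$, with $0<\underline u\le u_x\le\overline u$.

(ii) There is $\kappa>0$ such that $Q(e,\phi)+\kappa|e|^2$ is concave in $e$ for every $\phi\in\Theta$.

**Assumption 2 (Inference).**

(i) The function $\log f$ is continuously differentiable in $x$, and $\sup_e\mathbb E[\sup_{x\in X}|\partial_x\log f(q\mid e,x)|^2\mid e]<\infty$.

(ii) The mean score $\gamma(e,x)=\mathbb E[\partial_x\log f(q\mid e,x)\mid e]$ is Lipschitz on $E\times X$. There is $\iota>0$ such that $\gamma(e,x)-\gamma(e,x')\ge\iota(x'-x)$ whenever $x<x'$.

(iii) The map $x\mapsto f(\cdot\mid e,x)$ is continuous in total variation, uniformly in $(e,x)$.

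Both assumptions are maintained throughout. They do not restrict the direction in which the optimal action responds to the fundamentals. Nor do they require that the data identify $\phi$.

**The linear specification.** In the leading case, the outcome is output, and output is the payoff. True output is $g(e)+\epsilon$, while the agent believes that it is
$$Q(e,\phi)+\epsilon,\qquad Q(e,\phi)=G(e)+\phi\cdot z(e).$$
Here $g$, $G$ and $z$ are arbitrary Lipschitz functions subject to Assumption 1(ii). As in HKS, the noise is i.i.d. with mean zero and a positive density $f$, and $(\log f)''$ is negative and bounded.

Assumption 2 then holds. Indeed, $\gamma(e,x)=-\mathcal L'(g(e)-G(e)-x)$, where $\mathcal L(y)=\mathbb E\log f(y+\epsilon)$ has a continuous negative second derivative and peaks at zero (compare Lemma 1 of HKS). In particular, the mean score has the sign of true minus predicted output.

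### 2.2 Applications

*Application 1: Delegation to many teammates.* An agent of perceived ability $\tilde a$ assigns shares $e_1,\dots,e_d$ of a job to teammates of unknown abilities $\phi_i>0$. He expects output $\tilde a\,z_0(e)+\sum_i\phi_iz_i(e_i)$, with $z_0$ concave and each $z_i$ strongly concave. His true ability may differ from $\tilde a$, and the true technology may have interactions that he overlooks.

*Application 2: Effort on many tasks.* An employee expects $\sum_i(\tilde a+e_i)\phi_i-c(e)$, with $c$ strongly convex, and receives a single evaluation each period. This is a multi-task version of the effort example in HKS.

*Application 3: Pricing.* A seller chooses a price $e$ from an interval of positive numbers and observes sales. He believes that sales equal $\phi_1-\phi_2e$ plus normal noise, with $\phi_2>0$, while the true demand curve is any Lipschitz function. Here $z(e)=(1,-e)$ and $u(e,x)=ex$.

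### 2.3 Preliminaries

Fix $x_0\in X$ and let $k(e,x)=-\int_{x_0}^x\gamma(e,y)\,dy$. Up to a term that does not depend on $x$, this is the Kullback-Leibler divergence of the agent's prediction from the truth.

**Definition 1.** A pair $(e,\mu)$ is a *pure Berk-Nash equilibrium* if $e$ maximizes $Q(\cdot,\mu)$ and $\mu$ is supported on the minimizers of $k(e,\phi\cdot z(e))$ over $\Theta$. The action $e$ is then called *stable*, and $E^*$ denotes the set of stable actions.

In the linear specification, let $e^*(\phi)$ maximize $Q(\cdot,\phi)$, and let $R(\phi)=Q(e^*(\phi),\phi)$ be the output the agent expects. The *surprise function* of HKS is
$$\Gamma(\phi)=g(e^*(\phi))-R(\phi).$$
Every root of $\Gamma$ yields a stable action. With several fundamentals, there is typically a continuum of roots.

I use only two properties of the learning process. Let $K_t(\phi)=\sum_{r<t}k(e_r,\phi\cdot z(e_r))$, and define
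$$\alpha_t=\frac1t\int\big(K_t(\phi)-\min_\Theta K_t\big)\,\mu_t(d\phi),\qquad \beta_t=\max_eQ(e,\mu_t)-Q(e_t,\mu_t).$$
The first measures how far beliefs are from the best fit to past actions. The second measures how far the action is from a myopic best response.

**Definition 2.** A sequence $(e_t,\mu_t)$ is *admissible* if $T^{-1}\sum_{t\le T}(\alpha_t+\beta_t)\to0$.

**Proposition 1.** *The agent's actions and beliefs are almost surely admissible.*

## 3 Main Mechanism and Economic Implications

### 3.1 The Sign of the Surprise Is Conserved

I begin with a heuristic. Take the linear specification with standard normal noise, and ignore both the noise and the boundary of $\Theta$. The agent's estimate $m$ then follows
$$\dot m=\Lambda^{-1}z\,\Gamma(m),$$
where $z=z(e^*(m))$ and $\Lambda$ is his accumulated information matrix.

Every root of $\Gamma$ is a rest point, whatever $\Lambda$ is. Since $\Gamma$ is Lipschitz, the estimate cannot reach a root in finite time, so the surprise keeps its sign. Moreover, the envelope theorem gives $\nabla R=z$, so that
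$$\dot R=(z^\top\Lambda^{-1}z)\,\Gamma .$$
Individual fundamentals may be revised up and down, but expectations move one way.

The heuristic presumes that information is nondegenerate, and this is generally false. An agent whose action settles learns one combination of the fundamentals. His beliefs about the others remain sensitive to the prior and to noise, and they affect what he does.

The remedy is to compare only *familiar* actions, whose exposures lie in the span of those he has used with positive frequency. The data determine his evaluation of all familiar actions, and he almost always takes the best of them. The argument applies for as long as the span stays fixed, and the span can grow at most $d$ times.

**Proposition 2.** *Consider an admissible sequence in the linear specification. Every sequence of dates tending to infinity has a subsequence $T_j$ along which the action and expected output at date $\lceil sT_j\rceil$ converge, locally in measure in $s>0$, to a path $(e(s),v(s))$. After at most $d$ points are removed, $(0,\infty)$ splits into open intervals on each of which the path is continuous and one of the following holds:*

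(i) *$g(e(s))<v(s)$ throughout, and $v$ is nonincreasing;*

(ii) *$g(e(s))>v(s)$ throughout, and $v$ is nondecreasing;*

(iii) *$g(e(s))=v(s)$ throughout, and the path is constant.*

The Appendix proves the analogous statement for the general model, with the mean score in place of the surprise.

### 3.2 Overconfidence and Underconfidence

A disappointed agent earns less than a falling expectation, which gives him no guarantee. A pleasantly surprised agent earns more than a rising expectation, so he earns at least what he first expected.

**Proposition 3.** *Consider a myopic agent in the linear specification. Let his prior be proportional to $\exp(-\tau|\phi-\phi_0|^2/2)\,\mu_1(d\phi)$, where $\phi_0\in\Theta$ and $\Gamma(\phi_0)\ge0$. For every $M>0$, as $\tau\to\infty$,*
$$\frac1{M\tau}\sum_{t\le M\tau}\big(R(\phi_0)-g(e_t)\big)^+\to0\quad\text{in probability.}$$

For example, suppose that the agent underrates his additive contribution by $\Delta$, so that $g=Q(\cdot,\Phi)+\Delta$. If his prior is centered on the true $\Phi$, then $R(\phi_0)=\max g-\Delta$. Over these horizons, his average loss is therefore asymptotically at most $\Delta$, however many fundamentals he mislearns. HKS obtain this bound for the limiting belief in a one-dimensional example (their Proposition 7). They also show that overconfidence admits no such bound.

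## 4 Convergence

### 4.1 Equilibrium at Almost Every Horizon

Let $\bar e_t$ be the average of the first $t$ actions, and define
$$V_t=\frac1t\sum_{r\le t}|e_r-\bar e_t|^2,\qquad \rho_t=\min_{e\in E^*}\frac1t\sum_{r\le t}|e_r-e|^2 .$$
The proof shows that $E^*$ is nonempty and compact. Thus $\rho_t$ is small exactly when the agent has spent nearly all of his first $t$ periods near one stable action.

Call $\{t:2^i\le t<2^{i+1}\}$ *epoch* $i$. Let $D=\max Q-\min Q$ and $\overline\gamma=\max|\gamma(e,\phi\cdot z(e))|$, with all extrema taken over $E\times\Theta$. Put
$$C_0=3D^2+\frac{\overline u^2\,\overline\gamma D}{\iota\,\underline u}.$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Every admissible sequence has the following properties. In particular, they hold almost surely for every full-support prior and every discount factor.*

(i) *For every $M>1$,*
$$\limsup_{T\to\infty}\ \sum_{T\le t\le MT}\frac{V_t^2}{t}\ \le\ \frac{(d+1)\,C_0}{\kappa^2}.$$

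(ii) *For every $\varepsilon>0$ there is a number $B(\varepsilon)$, the same for all admissible sequences, such that for every $J$ and all sufficiently large $i$, at most $B(\varepsilon)$ of the epochs $i,\dots,i+J-1$ contain a date with $\rho_t\ge\varepsilon$.*

(iii) *As $T\to\infty$,*
$$\frac1{\log T}\sum_{t\le T}\frac{\rho_t}{t}\to0 .$$
*In the linear specification, suppose that for each $e$ some $\phi\in\Theta$ satisfies $Q(e,\phi)=g(e)$. Then the same limit holds with $|g(e_t)-Q(e_t,\mu_t)|$ in place of $\rho_t$.*

The bounds in (i) and (ii) do not depend on $M$ or $J$. If action frequencies converged to a nondegenerate mixture, or approached a nontrivial cycle in $\log t$, the sum in (i) would grow in proportion to $\log M$. Both are therefore impossible. Part (ii) says that any recurring departures from equilibrium must come with stretches of calm of unbounded length, measured in epochs. Part (iii) says that the dates with $\rho_t\ge\varepsilon$ have logarithmic density zero.

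The proof has five steps.

*Step 1.* I rescale time and pass to a limit in which the agent fits the data exactly and best responds exactly. His beliefs need not converge for this step.

*Step 2.* I cut the limit into phases with a constant span of exposures. Within a phase, strong concavity makes the action a Lipschitz function of the identified part of the belief.

*Step 3.* I show that the surprise keeps its sign within a phase. Expectations are then monotone, which bounds the total squared revision of beliefs.

*Step 4.* I show that dispersion in past actions decays unless beliefs keep being revised. The bound from Step 3 thus becomes a bound on dispersion. It does not depend on how weakly the fundamentals are identified.

*Step 5.* I sum over the phases and use the fact that a history with little dispersion is close to equilibrium.

### 4.2 When No Belief Confirms Itself

HKS assume that some fundamental can always explain average output. If the agent's expectations are sufficiently unrealistic, $\Gamma$ has no root in $\Theta$. It then has a constant sign, and the conclusion can be strengthened.

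**Theorem 2.** *In the linear specification, the following hold for every admissible sequence, and hence almost surely.*

(i) *If $\Gamma<0$ on $\Theta$, then $T^{-1}\sum_{t\le T}|e_t-\underline e|^2\to0$, where $\underline e$ is the unique maximizer of $\min_{\phi\in\Theta}Q(e,\phi)$.*

(ii) *If $\Gamma>0$ on $\Theta$ and $\Theta$ is a polytope, then $E^*$ is finite, and $T^{-1}\sum_{t\le T}|e_t-e|^2\to0$ for some $e\in E^*$.*

Part (i) is an extreme form of self-defeating learning. An expected-utility maximizer who is too optimistic about himself ends up acting like a max-min decisionmaker. Provided that $\Gamma<0$, his long-run action depends neither on his prior nor on the true technology.

## 5 Extensions and Modifications

### 5.1 Other Decision Rules

Suppose that in each period the agent best responds to a single parameter $\tilde\phi_t$. This may be a draw from his posterior, as in Thompson sampling. It may also be any parameter whose log-likelihood is within $o(t)$ of the maximum, as with maximum likelihood or optimism over a likelihood confidence set. With $\mu_t$ replaced by the point mass at $\tilde\phi_t$, the resulting sequence is almost surely admissible (Appendix A.1). Theorems 1 and 2 therefore apply to these rules.

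### 5.2 Richer Feedback

Smoothness and concavity alone do not deliver Theorem 1. Identify $\mathbb R^2$ with $\mathbb C$, and let $E=\Theta$ be the unit disc. Two tasks have returns $y_t=(2+\mathrm i)e_t+\epsilon_t$, where $\epsilon_t$ is standard bivariate normal. The payoff is $y_t\cdot e_t-|e_t|^2/2$. A myopic agent with a uniform prior believes that $y_t=\phi+\epsilon_t$.

Assumption 1 holds. The difference is that the agent observes both returns, rather than only the combination that determines his payoff.

**Proposition 4.** *In this example, $V_t\to1/5$ with positive probability.*

On that event, the action circles the boundary of the disc at an asymptotically constant speed in $\log t$.

### 5.3 The Exceptional Dates

**Proposition 5.** *There is a linear specification with an admissible sequence for which $\limsup_tV_t>0$.*

The exceptional dates in Theorem 1 therefore cannot be removed using admissibility alone. I do not claim that a Bayesian generates the sequence in this example. Settling almost sure convergence would require information about the posterior beyond its concentration on approximate best fits.

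## 6 Related Literature

### 6.1 Overconfidence

The setting, the surprise function, and the contrast between over- and underconfidence come from HKS. Their convergence theorem has one fundamental, a unique stable belief, and sign restrictions on cross derivatives. In return, it allows output to be nonlinear in the fundamental and yields almost sure convergence of beliefs. Heidhues, Kőszegi and Strack (2021) prove convergence in one-dimensional models with normal priors and noise.

Kaji, Kandori and Yamamoto (2026) show that wrong beliefs about an intercept and a slope can persist even under correct specification, and interpret them as endogenous over- or underconfidence. The underlying failure of identification is familiar from Easley and Kiefer (1988). It is the main obstacle in my proof.

### 6.2 Learning with Misspecified Models

Nyarko (1991) and Fudenberg, Romanyuk and Strack (2017) give examples in which actions do not converge. The closest general analysis is that of Esponda, Pouzo and Yamamoto (2021). For finitely many actions, they describe action frequencies by a differential inclusion, characterize convergence in one-dimensional models, and show that frequencies need not converge in general. Lemma 1 below adapts their extension of Berk (1966).

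Fudenberg, Lanzani and Strack (2021) study which actions can be limits. Frick, Iijima and Ishii (2023) give stability conditions based on an ordering of prediction accuracy. To my knowledge, no earlier result establishes equilibrium behavior of an optimizing agent across index models of arbitrary dimension without restricting the direction or size of the misspecification.

Several tools are borrowed. Rescaled limit paths and averages in logarithmic time are standard in stochastic approximation (Benaïm and Schreiber, 2000; Benaïm, Hofbauer and Sorin, 2005). The determinant bound in Proposition 1 follows Lai and Wei (1982). The hindsight loss in Step 4 is modeled on Lyapunov functions for fictitious play (Harris, 1998). For softmax policies, Schulman, Chen and Abbeel (2017) note that regression on one's own rewards has a component along the gradient of the perceived value. What I add is the conservation of the sign of the surprise and its use without identification.

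## 7 Conclusion

In concave index models, an agent who learns from his own payoff is well described by pure Berk-Nash equilibrium at almost every horizon on a logarithmic scale. This is so however many fundamentals he can blame.

Two questions remain. The first is whether a Bayesian with a smooth prior leaves equilibrium only finitely often. The second concerns several agents with different models. One person's adjustment can reverse the sign of another's surprise, so the argument here does not extend to them.

## A Proofs

### A.1 Auxiliary Results

The letter $C$ denotes finite constants that may change between uses. Spaces of probability measures carry the weak topology. Write $z_t=z(e_t)$ and $\overline z=\max|z|$.

Two growth inequalities are used repeatedly. First, if $\nu$ is a finite measure on $E$ and $\hat\phi$ minimizes $K_\nu(\phi)=\int k(e,\phi\cdot z(e))\,\nu(de)$ over $\Theta$, then
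$$K_\nu(\phi)-K_\nu(\hat\phi)\ge\frac\iota2\int\big((\phi-\hat\phi)\cdot z(e)\big)^2\,\nu(de)\quad\text{for all }\phi\in\Theta.\tag{1}$$
This follows from the convexity of $k(e,x)-\iota x^2/2$ in $x$ and the first-order condition on the convex set $\Theta$. Second, by Assumption 1(ii), if $e$ maximizes $Q(\cdot,\mu)$, then
$$Q(e,\mu)-Q(e',\mu)\ge\kappa|e-e'|^2\quad\text{for all }e'\in E.\tag{2}$$

Define
$$\Xi_t(\phi)=K_t(\phi)+\sum_{r<t}\log\frac{f(q_r\mid e_r,\phi\cdot z_r)}{f(q_r\mid e_r,x_0)}.$$
The posterior is proportional to $\exp(-K_t+\Xi_t)\,\mu_1$.

**Lemma 1.** *Under any history-dependent, possibly randomized, choice of actions, almost surely $\sup_\Theta|\Xi_t|/t\to0$ and $\alpha_t\to0$.*

*Proof.* For fixed $\phi$, the process $\Xi_t(\phi)$ is a martingale whose increments have bounded second moments. Hence $\Xi_t(\phi)/t\to0$ almost surely.

Let $b_r=\sup_x|\partial_x\log f(q_r\mid e_r,x)|$. The Lipschitz constant of $\Xi_t$ is at most $C\sum_{r<t}(1+b_r)$. By Assumption 2(i) and the martingale strong law, this is almost surely $O(t)$. Convergence on a countable dense set therefore gives uniform convergence.

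Next, let $L>0$ be a common Lipschitz constant for the functions $K_t/t$. By full support and compactness, all balls of radius $\varepsilon$ centered in $\Theta$ have prior mass at least some $p(\varepsilon)>0$. Comparing with the ball around a minimizer of $K_t$ gives
$$\mu_t\{K_t\ge\min K_t+2L\varepsilon t\}\le p(\varepsilon)^{-1}\exp\big(-L\varepsilon t+2\sup|\Xi_t|\big)\to0.$$
Since $(K_t-\min K_t)/t$ is bounded and $\varepsilon$ is arbitrary, $\alpha_t\to0$. ∎

**Proof of Proposition 1.** Fix a history on which $\alpha_t\to0$. Let $\hat\phi_t$ minimize $K_t$, and put $a_t=\int((\phi-\hat\phi_t)\cdot z_t)^2\,\mu_t(d\phi)$. I first show that the averages of $a_t$ vanish.

Fix $\varepsilon>0$. For $t\le T+1$, let $A_t=\varepsilon TI+\sum_{r<t}z_rz_r^\top$. By Cauchy-Schwarz and (1),
$$a_t\le\Big(\frac{2t\alpha_t}\iota+\varepsilon T\operatorname{diam}(\Theta)^2\Big)\,z_t^\top A_t^{-1}z_t .$$
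For large $T$, each $z_t^\top A_t^{-1}z_t$ is at most one. Since $\det A_{t+1}=(1+z_t^\top A_t^{-1}z_t)\det A_t$,
$$\sum_{t\le T}z_t^\top A_t^{-1}z_t\le2\log\frac{\det A_{T+1}}{\det A_1}\le2d\log(1+\overline z^2/\varepsilon).$$
Also $\max_{t\le T}t\alpha_t=o(T)$. Hence $\limsup T^{-1}\sum_{t\le T}a_t\le C\varepsilon\log(1+\overline z^2/\varepsilon)$, which tends to zero with $\varepsilon$.

Now let $U$ be the agent's value function. He can take a myopically optimal action, ignore its outcome, and start afresh. Thus $U(\mu_t)\ge\max_eQ(e,\mu_t)+\delta U(\mu_t)$. Optimality of $e_t$ gives $U(\mu_t)\le Q(e_t,\mu_t)+\delta\tilde{\mathbb E}_tU(\mu_{t+1})$, where $\tilde{\mathbb E}_t$ is his subjective conditional expectation.

The value of any fixed strategy varies by at most $D/(1-\delta)$ across $\phi$. So $U$ is Lipschitz in total variation with this constant, and
$$\beta_t\le\frac{\delta D}{1-\delta}\,\tilde{\mathbb E}_t\|\mu_{t+1}-\mu_t\|_{TV}.$$
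Write $f_\phi=f(\cdot\mid e_t,\phi\cdot z_t)$. By Bayes' rule and the triangle inequality,
$$\tilde{\mathbb E}_t\|\mu_{t+1}-\mu_t\|_{TV}=\int\Big\|f_\phi-\int f_{\phi'}\,\mu_t(d\phi')\Big\|_{TV}\mu_t(d\phi)\le2\int\|f_\phi-f_{\hat\phi_t}\|_{TV}\,\mu_t(d\phi).$$
By Assumption 2(iii), for each $\varepsilon>0$ the last expression is at most $\varepsilon+C_\varepsilon a_t$. Hence the averages of $\beta_t$ vanish. ∎

*The rules of Section 5.1.* Here $\beta_t=0$. If $\tilde\phi_t$ is within $o(t)$ of the maximal log-likelihood, then $K_t(\tilde\phi_t)-\min K_t\le2\sup|\Xi_t|+o(t)=o(t)$. If $\tilde\phi_t$ is a posterior draw, then $(K_t(\tilde\phi_t)-\min K_t)/t$ is bounded, and its conditional mean tends to zero by Lemma 1. Its averages vanish by the martingale strong law.

### A.2 Main Results

Fix an admissible sequence. Everything in this subsection is deterministic.

#### Step 1: Limit Paths

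Let $T_j\to\infty$. Let $\lambda^j$ put mass $1/T_j$ on each point $(t/T_j,e_t,\mu_t)$, $t\ge1$. Actions and beliefs range over compact spaces. Along a subsequence, $\lambda^j$ therefore converges vaguely to a measure $\lambda$ whose first marginal is Lebesgue measure on $[0,\infty)$. Call $\lambda$ a *limit path*.

Let $\nu_s$ be the action marginal of the restriction of $\lambda$ to times in $[0,s]$. Define
$$K(s,\phi)=K_{\nu_s}(\phi),\qquad\Lambda(s)=\int zz^\top d\nu_s,\qquad\|y\|_s^2=y^\top\Lambda(s)y.$$
Let $\sigma_t$ be the empirical distribution of $e_1,\dots,e_t$. Each time slice is $\lambda$-null, so
$$K_{\lceil sT_j\rceil}(\phi)/T_j\to K(s,\phi),\qquad\sigma_{\lceil sT_j\rceil}\to\nu_s/s.$$
The first convergence is uniform for bounded $s$ and $\phi\in\Theta$, because the functions are uniformly Lipschitz up to errors of order $1/T_j$. For the same reason, the second is uniform on compact subsets of $(0,\infty)$ in the bounded-Lipschitz metric.

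**Lemma 2.** *For $\lambda$-almost every $(s,e,\mu)$, the belief $\mu$ is supported on the minimizers of $K(s,\cdot)$, and $e$ maximizes $Q(\cdot,\mu)$.*

*Proof.* The function
$$(s,e,\mu)\mapsto\int\big(K(s,\phi)-\min K(s,\cdot)\big)\mu(d\phi)+\max Q(\cdot,\mu)-Q(e,\mu)$$
is continuous and nonnegative. Its $\lambda^j$-integral over times in $[0,M]$ equals
$$\frac1{T_j}\sum_{t\le MT_j}\Big(\frac t{T_j}\alpha_t+\beta_t\Big)+o(1),$$
which tends to zero by admissibility. Its $\lambda$-integral is therefore zero. ∎

#### Step 2: Phases

The range of $\Lambda(s)$ is nondecreasing in $s$. After at most $d$ points are removed, $(0,\infty)$ thus splits into at most $d+1$ open intervals on which the range is constant. Call these *phases*.

Fix a phase $I=(s_0,s_1)$ with range $S$. Let $P$ be the orthogonal projection onto $S$, and let $E_S=\{e:z(e)\in S\}$. For $s<s_1$, the measure $\nu_s$ is carried by the compact set $E_S$. For $e\in E_S$, the value $Q(e,\phi)$ depends only on $m=P\phi$, and I write it as $Q(e,m)$.

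For $s\in I$, the seminorm $\|\cdot\|_s$ is a norm on $S$. By (1), all minimizers of $K(s,\cdot)$ have the same projection, which I denote by $m(s)$.

**Lemma 3.** *The function $m$ is locally Lipschitz on $I$. For each $s\in I$ there is a unique $e(s)\in E_S$ such that*
$$Q(e(s),m(s))-Q(e',m(s))\ge\kappa|e(s)-e'|^2\quad\text{for all }e'\in E_S.\tag{3}$$
*Moreover, $|e(s)-e(r)|\le C|m(s)-m(r)|$. For $\lambda$-almost every $(s,e,\mu)$ with $s\in I$, we have $e=e(s)$ and $Q(e,\mu)=Q(e(s),m(s))$.*

*Proof.* Take any $0<r<s$, not necessarily in the same phase, and minimizers $\phi_r,\phi_s$ of $K(r,\cdot),K(s,\cdot)$. Add the two instances of (1) and use $\|\cdot\|_s\ge\|\cdot\|_r$ to obtain
$$\iota\|\phi_s-\phi_r\|_r^2\le\int_E\int_{\phi_r\cdot z(e)}^{\phi_s\cdot z(e)}\gamma(e,x)\,dx\ (\nu_s-\nu_r)(de).\tag{4}$$
For $r,s\in I$, the right side is at most $\overline\gamma\,\overline z\,(s-r)|m(s)-m(r)|$. On compact subsets of $I$, the norms $\|\cdot\|_r$ on $S$ are uniformly equivalent to the Euclidean norm. Hence $m$ is locally Lipschitz.

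By Lemma 2, almost every $(s,e,\mu)$ with $s\in I$ has $e\in E_S$ and $P\phi=m(s)$ for $\mu$-almost every $\phi$. Thus $Q(e',\mu)=Q(e',m(s))$ for all $e'\in E_S$, and (2) shows that $e$ satisfies (3). At most one action can satisfy (3). One exists for almost every $s$, and hence for every $s\in I$ by continuity and compactness.

Finally, add (3) at times $r$ and $s$:
$$2\kappa|e(s)-e(r)|^2\le\big[Q(e(s),m(s))-Q(e(s),m(r))\big]-\big[Q(e(r),m(s))-Q(e(r),m(r))\big].$$
Write each bracket as the integral of $\nabla_mQ=u_xz$ along the segment from $m(r)$ to $m(s)$. This gradient is Lipschitz in the action, so the right side is at most $C|e(s)-e(r)|\,|m(s)-m(r)|$. ∎

Applying the lemma to every phase shows that $\nu_s$ is the image of Lebesgue measure on $[0,s]$ under $e(\cdot)$.

#### Step 3: Conservation of the Sign

On $I$, define $v(s)=Q(e(s),m(s))$ and $\gamma(s)=\gamma(e(s),m(s)\cdot z(e(s)))$.

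**Lemma 4.** *On $I$, the function $\gamma(\cdot)$ is everywhere positive, everywhere negative, or identically zero. Almost everywhere,*
$$\gamma(s)\,\dot v(s)\ge\iota\,\underline u\,\|\dot m(s)\|_s^2.\tag{5}$$
*In the three cases, respectively, $v$ is nondecreasing, $v$ is nonincreasing, or $m$, $e$ and $v$ are constant. Furthermore,*
$$\int_I|\dot v|\,ds\le D,\qquad\int_I\|\dot m\|_s^2\,ds\le\frac{\overline\gamma D}{\iota\,\underline u}.\tag{6}$$

*Proof.* Divide (4) by $(s-r)^2$ and let $s\downarrow r$. Since $e(\cdot)$ is continuous, at each point where $m$ is differentiable we obtain
$$\iota\|\dot m(s)\|_s^2\le\gamma(s)\,z(e(s))\cdot\dot m(s).\tag{7}$$
On each compact subinterval of $I$, this implies $|\dot m|\le C|\gamma(s)|$. By Lemma 3 and the Lipschitz assumptions, $|\dot\gamma|\le C|\dot m|\le C|\gamma(s)|$ almost everywhere on that subinterval. Gronwall's inequality, applied forward and backward in time, shows that if $\gamma(\cdot)$ vanishes at one point of $I$, it vanishes on all of $I$. In that case $m$ is constant, and so are $e$ and $v$.

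The function $v(s)=\max_{e\in E_S}Q(e,m(s))$ is locally Lipschitz. Since $v(r)\ge Q(e(s),m(r))$, with equality at $r=s$, we have $\dot v=u_x\,z(e(s))\cdot\dot m$ almost everywhere. Together with (7), this gives (5), and hence monotonicity. The total variation of $v$ on $I$ is then at most $D$. Integrating (5) completes the proof of (6). ∎

**Proof of Proposition 2.** By Lemma 3, the limiting joint distribution of time, action and expected output is carried by the graph of $(e(\cdot),v(\cdot))$. This is equivalent to local convergence in measure. In the linear specification, $\gamma(s)$ has the sign of $g(e(s))-v(s)$, so Lemma 4 gives the three cases. ∎

#### Step 4: Bounding Dispersion

For $b\in[0,s_0]$ and $s\in I$, define the average hindsight loss
$$w_b(s)=\frac1{s-b}\int_b^s\big[v(s)-Q(e(r),m(s))\big]\,dr .$$
Almost all earlier actions lie in $E_S$, so (3) gives
$$\frac\kappa{s-b}\int_b^s|e(r)-e(s)|^2\,dr\le w_b(s)\le D.\tag{8}$$

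**Lemma 5.** *For every $b\in[0,s_0]$,*
$$\int_I\frac{w_b(s)^2}{s-b}\,ds\le C_0.$$

*Proof.* Write $w=w_b$, which is locally Lipschitz on $I$. Differentiate $(s-b)w(s)$. The boundary term vanishes because $v(s)=Q(e(s),m(s))$. Almost everywhere, therefore,
$$w+(s-b)\dot w\le(s-b)|\dot v|+\overline u\int_b^s|z(e(r))\cdot\dot m(s)|\,dr\le(s-b)|\dot v|+\overline u\sqrt{s-b}\,\|\dot m\|_s,$$
where the second inequality is Cauchy-Schwarz. Multiply by $2w/(s-b)$, and use
$$\frac{2\overline u\,w\,\|\dot m\|_s}{\sqrt{s-b}}\le\frac{w^2}{s-b}+\overline u^2\|\dot m\|_s^2 .$$
This yields
$$\frac d{ds}w^2+\frac{w^2}{s-b}\le2D|\dot v|+\overline u^2\|\dot m\|_s^2 .$$
Integrate over a compact subinterval of $I$, apply (6) and $0\le w\le D$, and let the subinterval increase to $I$. ∎

#### Step 5: Completing the Proof

For a distribution $\sigma$ on $E$, let $\mathcal D(\sigma,e)=\int|e'-e|^2\,\sigma(de')$. Take $b=0$ in (8) and Lemma 5, and sum over the phases. Every limit path satisfies
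$$\int_0^\infty\mathcal D\big(\nu_s/s,\,e(s)\big)^2\,\frac{ds}s\le\frac{(d+1)C_0}{\kappa^2}.\tag{9}$$

**Proof of Theorem 1.** *Part (i).* Choose dates $T_j$ that attain the limit superior, and pass to a limit path. The sums converge to $\int_1^M\operatorname{Var}(\nu_s/s)^2\,ds/s$, where $\operatorname{Var}(\sigma)=\min_e\mathcal D(\sigma,e)$. Now apply (9).

*A bound for parts (ii) and (iii).* Let $Z$ be the set of triples $(\sigma,e,\mu)$ such that $\mu$ is supported on the minimizers of $K_\sigma$ and $e$ maximizes $Q(\cdot,\mu)$. This set is compact, because it is the zero set of a continuous function. A triple in $Z$ has $\mathcal D(\sigma,e)=0$ exactly when $\sigma$ is the point mass at $e$ and $(e,\mu)$ is a pure Berk-Nash equilibrium. By Lemma 2 and (9), $\inf_Z\mathcal D=0$. Hence $E^*$ is nonempty and compact.

Let $h(\sigma,e,\mu)\ge0$ be continuous and vanish on $Z\cap\{\mathcal D=0\}$, and let $\varepsilon>0$. On the compact set $Z\cap\{h\ge\varepsilon\}$, the function $\mathcal D$ is bounded away from zero. Consequently $(h-\varepsilon)^+\le C\mathcal D^2$ on $Z$, with $C$ depending on $h$ and $\varepsilon$. Passing to limit paths as in part (i) gives a constant $B_h(\varepsilon)$, independent of $M$ and of the admissible sequence, such that
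$$\limsup_{T\to\infty}\sum_{T\le t\le MT}\frac{(h(\sigma_t,e_t,\mu_t)-\varepsilon)^+}t\le B_h(\varepsilon).\tag{10}$$

*Part (ii).* Take $h=\min_{e'\in E^*}\mathcal D(\sigma,e')$, so that $h(\sigma_t,e_t,\mu_t)=\rho_t$. The sequence $t\rho_t$ is nondecreasing. If $\rho_t\ge\varepsilon$, it follows that $\rho_r\ge\varepsilon/2$ for $t\le r<2t$, and so
$$\sum_{t\le r<2t}\frac{(\rho_r-\varepsilon/4)^+}r\ge\frac\varepsilon4\log2 .$$
Select one such date $t$ from each of the epochs $i,\dots,i+J-1$ that contains one. Each $r$ belongs to at most two of the resulting intervals, and all these intervals lie in $[2^i,2^{i+J+1}]$. By (10), the claim holds with
$$B(\varepsilon)=1+\frac{8B_h(\varepsilon/4)}{\varepsilon\log2}.$$

*Part (iii).* Sum (10) over the windows $[M^i,M^{i+1}]$ to obtain
$$\limsup_{T\to\infty}\frac1{\log T}\sum_{t\le T}\frac{h(\sigma_t,e_t,\mu_t)}t\le\varepsilon+\frac{B_h(\varepsilon)}{\log M}.$$
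Let $M\to\infty$ and then $\varepsilon\to0$. The choice of $h$ in part (ii) proves the first claim. Under the additional hypothesis, every best fit to a single action predicts its expected output exactly. The choice $h=|g(e)-Q(e,\mu)|$ then proves the second claim. ∎

**Proof of Theorem 2.** Consider any limit path. Since $Q$ is affine in $\phi$, we can take the mean of a belief supplied by Lemma 2. For almost every $s$, this gives a minimizer $\phi(s)$ of $K(s,\cdot)$ with $e(s)=e^*(\phi(s))$ and $v(s)=R(\phi(s))$. The function $\Gamma$ is continuous. In both parts of the theorem, $\gamma(s)$ therefore has the sign of $\Gamma$ and is bounded away from zero.

*Part (i).* By the minimax theorem, $Q$ has a saddle point $(\underline e,\phi^\circ)$. Thus $\underline e=e^*(\phi^\circ)$, and $\phi^\circ$ minimizes $\phi\cdot z(\underline e)$. The action $\underline e$ is unique by strong concavity. By (2), for almost every $s$,
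$$v(s)\ge Q(\underline e,\phi(s))+\kappa|e(s)-\underline e|^2\ge R(\phi^\circ)+\kappa|e(s)-\underline e|^2.\tag{11}$$

I show by induction over phases that $e(s)=\underline e$. Suppose this holds almost everywhere before $s_0$, which is vacuous if $s_0=0$. Because $\Gamma(\phi^\circ)<0$, even the lowest index overpredicts output at $\underline e$. Hence $\phi^\circ$ minimizes the convex function $K(s_0,\phi)=s_0k(\underline e,\phi\cdot z(\underline e))$.

Consider derivatives at $\phi(s)$ in the direction $\phi^\circ-\phi(s)$. The derivative of $K(s_0,\cdot)$ is nonpositive, and that of $K(s,\cdot)$ is nonnegative. Subtracting gives
$$\frac1{s-s_0}\int_{s_0}^s\gamma\big(e(r),\phi(s)\cdot z(e(r))\big)\,z(e(r))\cdot(\phi^\circ-\phi(s))\,dr\le0.$$
By Lemma 5 with $b=s_0$, there is a sequence $s\downarrow s_0$, avoiding any given null set, along which $w_{s_0}(s)\to0$. Along it, (8) and Lipschitz continuity allow us to replace $e(r)$ by $e(s)$:
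$$\gamma(s)\,z(e(s))\cdot(\phi^\circ-\phi(s))\le o(1).$$
Since $\gamma(s)$ is negative and bounded away from zero,
$$v(s)\le Q(e(s),\phi^\circ)+o(1)\le R(\phi^\circ)+o(1).$$
By Lemma 4, $v$ is nonincreasing on the phase, so $v\le R(\phi^\circ)$ throughout it. Inequality (11) completes the induction.

Every limit path thus has $\nu_1$ equal to the point mass at $\underline e$. Hence $\sigma_t$ converges to that point mass.

*Part (ii).* Let $e$ be stable, and let $\phi$ be the mean of a supporting belief. Then $e=e^*(\phi)$ and $\phi$ is a best fit to $e$. Since $\Gamma(\phi)>0$, it maximizes the index at $e$ over $\Theta$.

Suppose that two such pairs $(e,\phi)$ and $(e',\phi')$ have $\phi,\phi'$ in the relative interior of the same face of $\Theta$. Then $z(e)$ and $z(e')$ are both orthogonal to $\phi-\phi'$. Adding two instances of (2) gives $e=e'$. Thus $E^*$ is finite. The best-fitting index at an action is unique, so only finitely many expected outputs occur in equilibrium.

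Next, $v$ is nondecreasing along the whole limit path. Within phases this is Lemma 4. At the end $s_1$ of a phase with projection $P$, take $r<s_1<s$ close to $s_1$. By (4), $P(\phi(s)-\phi(r))\to0$ as $r\uparrow s_1$ and $s\downarrow s_1$. Hence, by (2),
$$v(s)\ge Q(e(r),\phi(s))+\kappa|e(s)-e(r)|^2=v(r)+\kappa|e(s)-e(r)|^2+o(1).\tag{12}$$

Let $\bar v_t=t^{-1}\sum_{r\le t}Q(e_r,\mu_r)$, and note that $|\bar v_{t+1}-\bar v_t|\le D/t$. Suppose that $\bar v_t$ does not converge. Choose $c<c'$ strictly between its limits inferior and superior, with $c$ not an equilibrium expected output. Let $T_j$ be the dates at which successive downcrossings from $c'$ to $c$ are completed. Then $\bar v_{T_j}\to c$. For some fixed $\theta\in(0,1)$, we also have $\bar v_{\lceil\theta T_j\rceil}\ge c$ for all large $j$.

A corresponding limit path satisfies
$$\frac1\theta\int_0^\theta v\ \ge\ c\ =\ \int_0^1v.$$
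As $v$ is nondecreasing, $v=c$ almost everywhere on $(0,1)$. By (5) and Lemma 3, the action is constant on an interval $(0,s)$. By Lemma 2, it is stable with expected output $c$, a contradiction.

So $\bar v_t$ converges, and $v$ is constant on every limit path. By (5), the action is constant within phases, and by (12) it does not jump between them. It is stable by Lemma 2. Therefore $\rho_t\to0$. The average action $\bar e_t$ approaches the finite set $E^*$ with vanishing increments, so it converges to one element of $E^*$. ∎

### A.3 Further Proofs

**Proof of Proposition 3.** Let $\tau\to\infty$ along any sequence, and place the corresponding processes on one probability space. For each $\phi$ and $M$, Doob's inequality gives $\mathbb E\max_{t\le M\tau}\Xi_t(\phi)^2\le CM\tau$. The Lipschitz bound in Lemma 1 has expectation at most $CM\tau$. A finite net therefore gives
$$\max_{t\le M\tau}\sup_\Theta|\Xi_t|/\tau\to0\quad\text{in probability.}$$
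Pass to a subsequence along which this holds almost surely for every integer $M$, and fix such a realization.

The ball comparison in Lemma 1, with $\tau$ in place of $t$, shows that the posterior concentrates on approximate minimizers of $K_t(\phi)/\tau+|\phi-\phi_0|^2/2$, uniformly in $t\le M\tau$. Also $\beta_t=0$. Step 1 thus applies on the time scale $\tau$, with $K(s,\phi)+|\phi-\phi_0|^2/2$ in place of $K(s,\phi)$.

This function is strongly convex for every $s\ge0$. Steps 2 and 3 hold on all of $[0,\infty)$, with $S=\mathbb R^d$, $E_S=E$, and $\|y\|_s^2=y^\top\Lambda(s)y+|y|^2/\iota$. Since $m(0)=\phi_0$, we have $\gamma(0)\ge0$. Lemma 4 now gives
$$g(e(s))\ge v(s)\ge v(0)=R(\phi_0)\quad\text{for all }s.$$
This holds for every limit path, so the average in the proposition tends to zero almost surely along the subsequence. As the original sequence was arbitrary, it tends to zero in probability. ∎

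**Proof of Proposition 4.** Let $Y_t=\sum_{r\le t}y_r$. The posterior is proportional to $\exp(Y_t\cdot\phi-t|\phi|^2/2)$ on the disc, and the action is its mean. By symmetry, $e_{t+1}=a_tY_t/|Y_t|$ for some $a_t\in[0,1]$. This coefficient is increasing in $|Y_t|$, and at $|Y_t|=3t/2$ it tends to one. Choose $T$ such that $a_t\ge0.9$ whenever $t\ge T$ and $|Y_t|\ge3t/2$.

Let $\zeta_{t+1}$ and $\zeta'_{t+1}$ be the components of $\epsilon_{t+1}$ along $Y_t$ and $\mathrm iY_t$. They are i.i.d. standard normal, and
$$|Y_{t+1}|\ge|Y_t|+2a_t+\zeta_{t+1}.$$
With positive probability, $|Y_T|\ge3T/2$ and $\sum_{T<r\le t}(\zeta_r+0.3)\ge0$ for all $t>T$. On this event, induction gives $|Y_t|\ge3t/2$ for all $t\ge T$, and so $a_t\to1$. For large $t$ and a continuous choice of argument,
$$|Y_{t+1}|-|Y_t|=2a_t+\zeta_{t+1}+O(|y_{t+1}|^2/t),$$
$$\arg Y_{t+1}-\arg Y_t=\frac{a_t+\zeta'_{t+1}}{|Y_t|}+O(|y_{t+1}|^2/t^2).$$
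The first equation gives $|Y_t|/t\to2$. In the second, the martingale terms and the error terms form convergent series. Hence $\arg Y_{\lceil st\rceil}-\arg Y_t\to\frac12\log s$ for each $s\in(0,1]$. It follows that
$$|\bar e_t|^2\to\Big|\int_0^1s^{\mathrm i/2}\,ds\Big|^2=\frac45 .$$
Since $|e_t|\to1$, we obtain $V_t\to1/5$. ∎

**Proof of Proposition 5.** Let $E=[0,1]$, $\Theta=[0,1]^2$, $Q(e,\phi)=\phi_1+\phi_2e-e^2/2$ and $g(e)=e-e^2/2$, with standard normal noise. For $t\ge3$, let $1-e_t$ be the fractional part of $\log\log t$. Let $\mu_t$ be the point mass at $(e_t-e_t^2,\,e_t)$.

The action $e_t$ is optimal under $\mu_t$, so $\beta_t=0$. The prediction error of this belief at an action $e$ is $(1-e_t)(e_t-e)$, and the parameter $(0,1)$ fits perfectly. Thus
$$\alpha_t=\frac{(1-e_t)^2}{2t}\sum_{r<t}(e_t-e_r)^2.$$
Fix $\varepsilon\in(0,1)$. If $1-e_t<\varepsilon$, then $\alpha_t\le\varepsilon^2/2$. Otherwise, for large $t$ the action makes no jump in $[\varepsilon t,t]$ and varies there by $o(1)$, so $\alpha_t\le\varepsilon/2+o(1)$. The sequence is therefore admissible.

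At twice any late jump date, about half of the past actions are near $0$ and the rest are near $1$. Along these dates, $V_t\to1/4$. ∎
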